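# The Low-Degree Conjecture is False at Linear Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins's low-degree conjecture concerns permutation-invariant distributions on $\{0,1\}^N$, where $N=\binom nk$. It predicts that a bounded degree-$D$ advantage over the uniform distribution rules out noise-tolerant distinguishers running in time $n^{D/\operatorname{polylog} n}$. Buhai, Hsieh, Jain and Kothari refuted it with $D=n^{1-O(\varepsilon)}$ at noise rate $\varepsilon$ and a quasi-polynomial-time distinguisher. Mao then obtained a polynomial-time distinguisher for polylogarithmic $D$.

We show that the conjecture fails for $D=\Omega(N)$, the largest possible order. For every $k\ge2$ and every small constant $\varepsilon>0$, we construct a permutation-invariant distribution that is exactly $\Omega(n^k)$-wise uniform, yet is detected after noise in time $n^{(\log n)^{O(\varepsilon)}}$. For graphs, this improves both the degree and the running time of the first counter-example.

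A second construction keeps the running time of Buhai et al. at linear degree. It can be sampled efficiently and tolerates adversarial corruption of $2\%$ of the entries.

## 1 Introduction

In a detection problem, an algorithm sees one sample and must decide whether it came from a *null* distribution $Q$ or a *planted* distribution $P$. A standard way to predict the cost of this task is to ask how well polynomials of a given degree perform it.

**Definition 1.1 (Low-degree advantage).** For distributions $P,Q$ on $\{0,1\}^N$,
$$\mathsf{Adv}_{\le D}(P,Q)=\max_{\deg f\le D,\ \operatorname{Var}_Qf>0}\frac{\mathbb E_Pf-\mathbb E_Qf}{\sqrt{\operatorname{Var}_Qf}}.$$

Throughout, $k$ is fixed and $N=\binom nk$. The entries of a sample are indexed by the $k$-subsets of the vertex set $[n]$, and $Q_n$ is the uniform distribution. Then $\mathsf{Adv}_{\le D}(P,Q_n)=0$ exactly when $P$ is $D$-wise uniform. The operator $T_\varepsilon$ resamples each entry independently with probability $\varepsilon$.

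**Conjecture 1.2 (Low-degree conjecture [Hop18], as formulated in [BHJK25]).** Suppose that $P_n$ is invariant under relabeling by $S_n$ and $\mathsf{Adv}_{\le D}(P_n,Q_n)=O(1)$. Then, for fixed $\varepsilon>0$, no algorithm running in time $n^{D/\operatorname{polylog}n}$ distinguishes $T_\varepsilon P_n$ from $Q_n$ with probability $1-o(1)$.

**Known counter-examples.** Holmgren and Wein [HW21] showed that the conjecture fails at linear degree if symmetry is dropped. They used an efficiently decodable code of linear dual distance. One can relabel such a codeword at random, but undoing this by exhaustive search costs a factor $n!$. For $k=1$, symmetry is a real obstruction: a vanishing advantage at sufficiently high degree implies statistical indistinguishability after noise [HKK+26].

Buhai, Hsieh, Jain and Kothari [BHJK25] disproved the conjecture for every $k\ge2$ by planting a Reed–Solomon codeword on a few rows. Mao [Mao26] disproved its polynomial-time form using Reed–Muller codes and a rank test. In both examples, the structure that is detected lives on a vanishing fraction of the entries.

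**Does the conjecture survive at high degree?** These examples leave open whether symmetry forces hardness when *every* set of $\delta N$ entries is uniform, for a constant $\delta>0$. In that case, the entries incident to any $\delta n/k$ vertices carry no evidence of planting, and the conjecture predicts running time $2^{N/\operatorname{polylog}n}$. We show that slightly superpolynomial time can suffice.

### 1.1 Our Results

**Theorem 1.3 (Failure at linear degree; see Theorem 3.1).** For every $k\ge2$ and small enough $\varepsilon>0$, there is an $S_n$-invariant $P_n$ with $\mathsf{Adv}_{\le D}(P_n,Q_n)=0$ for $D=\Omega(n^k)$, such that $T_\varepsilon P_n$ is distinguished from $Q_n$ with probability $1-o(1)$ in time $n^{O((\log n)^{C\varepsilon})}$. Here $C$ is an absolute constant.

The degree is optimal up to a constant factor, since every function of the input has degree at most $N$. Our second result has an explicit noise tolerance and an efficient sampler.

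**Theorem 1.4 (Adversarial noise; see Theorem 2.1).** For every $k\ge2$, there is an $S_n$-invariant, $\Omega(n^k)$-wise uniform distribution that is detected in time $n^{O((\log n)^{1/(k-1)})}$ even after an adversary flips $2\%$ of the entries. It can be sampled in polynomial time up to exponentially small error.

| Result | Degree with zero advantage | Running time |
|---|---|---|
| [BHJK25] | $n^{1-O(\varepsilon)}$ | $n^{O((\log n)^{1/(k-1)})}$ |
| [Mao26] | any fixed power of $\log n$ | $\operatorname{poly}(n)$ |
| Theorem 1.3 | $\Omega(n^k)$ | $n^{O((\log n)^{C\varepsilon})}$ |
| Theorem 1.4 | $\Omega(n^k)$ | $n^{O((\log n)^{1/(k-1)})}$ |

**Prediction without decoding.** We cut the tensor into blocks of $b=\operatorname{polylog}n$ entries and let the blocks spell out points of an algebraic curve over a field of constant size. The distinguisher never finds the labeling or the curve. It lists the contents of *all* candidate blocks, almost all of which are spurious, and computes the polynomials that vanish to high order near this list. These polynomials must vanish to high order on the whole curve, yet they have few such common zeros. They therefore predict a held-out block far better than is possible under $Q_n$.

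**Reducing the search.** A block of a graph on $a$ vertices holds only $O(a^2)$ bits, so this approach needs $a=\Omega(\log n)$. For Theorem 1.3, we store information in signed counts of stars instead. For any constant $t$, a set of $a$ vertices supports $\Omega(a^t)$ such counts. The main work is to plant $\Omega(N)$ bits in these overlapping counts while preserving uniformity.

**Earlier ideas that we use.** Combining polynomial interpolation with a search over a few vertices comes from [BHJK25]. Mao's test [Mao26] also applies linear algebra to unlabeled local patterns. Interpolation with multiplicities for algebraic-geometry codes is due to Guruswami and Sudan [GS99], and Coppersmith and Sudan [CS03] used it for curves in higher dimension.

Our derivative argument is the extended method of multiplicities [DKSS13], and our closure bound is of the type proved by Nie and Wang [NW15]. That bounded independence plus noise fools products was shown in [HLV18]; we adapt the proof of Forbes and Kelley [FK18]. The passage from small bias to exact uniformity follows [AGM03]. Subgraph counts were used as noise-stable signatures for graph matching in [BCL+19].

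### 1.2 Discussion

**Polynomial time.** Our distinguishers are superpolynomial, so Mao's remains faster at polylogarithmic degree. We leave open whether linear degree and polynomial time can be achieved together.

**Constants and sampling.** The constants in $\Omega(n^k)$ are very small, and our proofs do not cover noise rates close to $1$. We do not claim an efficient sampler for Theorem 1.3.

## 2 Low-Degree Conjecture vs Curves with Many Points

In this section we prove Theorem 1.4 and develop the code used in both constructions. Logarithms and entropies are in base $2$, $H$ denotes entropy, and $n$ is sufficiently large.

**Theorem 2.1.** There is an absolute constant $\delta>0$ such that, for every $k\ge2$, some $S_n$-invariant distribution $P_n$ has the following properties.

- **Linear-degree indistinguishability:** $\mathsf{Adv}_{\le\delta N}(P_n,Q_n)=0$.
- **Detection after corruption:** a deterministic algorithm running in time $n^{O((\log n)^{1/(k-1)})}$ accepts a sample of $Q_n$ with probability $2^{-\Omega(n)}$. With probability $1-2^{-\Omega(N)}$ over $A\sim P_n$, it accepts every tensor within Hamming distance $0.02N$ of $A$.
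- **Sampling:** $P_n$ can be sampled in polynomial time to total variation error $2^{-\Omega(N)}$.

By a Chernoff bound, the second property covers $T_\varepsilon P_n$ for every $\varepsilon\le1/30$.

### 2.1 Preliminaries

Fix $\ell=2^{70}$ and $q=\ell^2$. Call an integer $B$ *admissible* if $B=(\ell-1)h$ with $h=\ell^j$ for some $j\ge1$. The letter $h$ always denotes $B/(\ell-1)$.

**Fact 2.2 ([GS96, SAK+01]).** For admissible $B$, there is a function field over $\mathbb F_q$ of genus less than $h$ with distinct rational places $\mathfrak p_1,\dots,\mathfrak p_B,\mathfrak p_\infty$. Let $\mathcal L(e)$ be the space of functions with no poles except one of order at most $e$ at $\mathfrak p_\infty$. A generator matrix of the code $\{(f(\mathfrak p_i))_{i\le B}:f\in\mathcal L(3h)\}$ can be computed in time $\operatorname{poly}(B)$.

A nonzero function in $\mathcal L(e)$ has at most $e$ zeros, counted with multiplicity. Also, $2h$ exceeds twice the genus. By Riemann–Roch, vanishing at any $h$ of the places $\mathfrak p_i$ therefore imposes $h$ independent conditions on $\mathcal L(3h)$. Thus the values of a uniform $f\in\mathcal L(3h)$ are $h$-wise uniform.

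For $F\in\mathbb F_q[y_1,\dots,y_s]$, the Hasse derivative $F^{(\alpha)}(y)$ is the coefficient of $z^\alpha$ in $F(y+z)$. We write $\operatorname{mult}(F,y)\ge r$ if $F^{(\alpha)}(y)=0$ for all $|\alpha|<r$. These are $\binom{s+r-1}{s}$ linear conditions on $F$.

**Fact 2.3 ([DKSS13]).** We have $\operatorname{mult}(F^{(\alpha)},y)\ge\operatorname{mult}(F,y)-|\alpha|$. If $F\ne0$, then $\sum_{y\in\mathbb F_q^s}\operatorname{mult}(F,y)\le q^{s-1}\deg F$.

The *bias* of a distribution on bit strings is $\max_{S\ne\emptyset}|\mathbb E\chi_S|$, where $\chi_S$ is the $\pm1$-valued parity of the bits in $S$.

**Fact 2.4 ([AGHP92]).** For all $b,j\ge1$, there is an efficiently samplable multiset of $4^j$ elements of $\mathbb F_2^b$ whose uniform distribution has bias at most $b2^{-j}$.

It will be enough to construct planted distributions with exponentially small bias.

**Lemma 2.5.** Suppose $\widetilde P$ is $S_n$-invariant with bias at most $2^{-cN}$. If $\delta<1/2$ and $H(\delta)\le c/2$, then some $S_n$-invariant, $\delta N$-wise uniform distribution is within total variation distance $2^{-cN/2}$ of $\widetilde P$.

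*Proof.* Let $p$ be the density of $\widetilde P$ with respect to $Q_n$, and let $p_S=\mathbb E_{\widetilde P}\chi_S$. With sums over $1\le|S|\le\delta N$, consider
$$\frac{p+\sum_S(|p_S|-p_S\chi_S)}{1+\sum_S|p_S|}.$$
This is an invariant probability density whose Fourier coefficients at all these sets $S$ vanish. It is a mixture of $p$ and another density, and the latter has weight at most $\sum_S|p_S|\le2^{H(\delta)N-cN}$. ∎

### 2.2 A Code That Can Be Predicted from Unlabeled Blocks

Call two words of $\mathbb F_2^b$ *close* if their Hamming distance is at most $0.03b$.

**Proposition 2.6.** There is an absolute constant $c_0>0$ with the following property. Let $b$ be a sufficiently large multiple of $140$, and let $B$ be sufficiently large and admissible. There is a distribution $\mathcal C$ on $(\mathbb F_2^b)^B$, samplable in time $\operatorname{poly}(bB)$, and a map $\operatorname{Pred}$ on subsets of $\mathbb F_2^b$, computable in time $2^{O(b)}$, such that:

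**(a)** $|\operatorname{Pred}(L)|\le2^{0.95b}|L|$ for every $L$.

**(b)** Let $c$ lie in the support of $\mathcal C$. Suppose that, for at least $B/5$ indices $i$, the set $L$ contains a word close to $c_i$. Then $\operatorname{Pred}(L)$ contains every word close to any block of $c$.

**(c)** Any $h$ blocks of $c\sim\mathcal C$ are jointly uniform. Moreover, for disjoint nonempty sets $I_1,\dots,I_W\subseteq[B]$ of size at most $h/8$ and functions $\psi_w:(\mathbb F_2^b)^{I_w}\to[-1,1]$,
$$\Big|\mathbb E_{c\sim\mathcal C}\prod_w\psi_w(c_{I_w})-\prod_w\mathbb E_{\rm unif}\,\psi_w\Big|\le2^{-c_0bB}.$$

*Proof.* Write $b=140s$ and identify $\mathbb F_2^b$ additively with $\mathbb F_q^s$. Let $\mathcal E$ be the multiset of Fact 2.4 with $j=\lfloor b/400\rfloor$. It has size at most $2^{0.005b}$ and bias $\lambda\le2^{-b/500}$.

To sample $\mathcal C$, draw $f_1,\dots,f_s\in\mathcal L(3h)$ and $e_1,\dots,e_B\in\mathcal E$, uniformly and independently. Writing $f=(f_1,\dots,f_s)$, output
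$$c_i=f(\mathfrak p_i)+e_i\qquad(i\le B).$$

Put $\Lambda=\ell/16=2^{66}$, and let $V$ be the space of $s$-variate polynomials over $\mathbb F_q$ of degree at most $\Lambda s$. Define
$$I(L)=\{F\in V:\operatorname{mult}(F,y)\ge2s\text{ for all }y\in L\},$$
$$\operatorname{cl}(L)=\{y\in\mathbb F_q^s:\operatorname{mult}(F,y)\ge s\text{ for all }F\in I(L)\}.$$
Let $\mathcal N$ be the set of words close to an element of $\mathcal E$. Since $H(0.03)<0.195$, we have $|\mathcal N|\le2^{0.2b}$. Set
$$\operatorname{Pred}(L)=\operatorname{cl}(L+\mathcal N)+\mathcal N.$$
As $\dim V=\binom{\Lambda s+s}{s}=2^{O(b)}$, Gaussian elimination computes this set in time $2^{O(b)}$.

**Part (a).** Suppose $Z=\operatorname{cl}(L)$ has density $\gamma>0$ in $\mathbb F_q^s$. Let $d$ be the codimension in $V$ of the polynomials with multiplicity at least $s$ on all of $Z$. These polynomials include $I(L)$, so
$$d\le|L|\binom{3s-1}{s}\le7^s|L|.$$
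Every translate of $Z$ gives the same codimension, because $V$ is invariant under translation.

After taking $\lfloor s\ln q/\gamma\rfloor+1$ random translates of $Z$, the expected number of uncovered points is less than $1$. Hence some such family covers $\mathbb F_q^s$. Since $\Lambda<q$, Fact 2.3 shows that no nonzero member of $V$ has multiplicity at least $s$ everywhere. Therefore
$$\Lambda^s\le\dim V\le\frac{1+s\ln q}{\gamma}\,7^s|L|.$$
For large $s$, this gives $\gamma\le(8/\Lambda)^s|L|=2^{-0.45b}|L|$. Applying this bound to $L+\mathcal N$ yields
$$|\operatorname{Pred}(L)|\le2^{0.55b}|L||\mathcal N|^2\le2^{0.95b}|L|.$$

**Part (b).** By hypothesis, $f(\mathfrak p_i)\in L+\mathcal N$ for at least $B/5$ indices. Take $F\in I(L+\mathcal N)$ and $|\alpha|<s$. By Fact 2.3, $F^{(\alpha)}$ has multiplicity at least $s$ at each of these points. Expanding in the differences $f_j-f_j(\mathfrak p_i)$ shows that the function $F^{(\alpha)}(f)$ vanishes to order at least $s$ at each corresponding place.

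This function belongs to $\mathcal L(3h\Lambda s)$, and
$$sB/5=s(\ell-1)h/5>3s\ell h/16=3h\Lambda s.$$
It is therefore zero. Evaluating it at each place shows that $f(\mathfrak p_i)\in\operatorname{cl}(L+\mathcal N)$ for *all* $i$. Every word close to $c_i$ lies in $f(\mathfrak p_i)+\mathcal N$, which proves (b).

**Part (c).** The blocks $u_i=f(\mathfrak p_i)$ are $h$-wise uniform, and adding independent masks preserves this.

For the second claim, define the *weight* of a character to be the number of blocks on which it is nontrivial. Let $(\mathcal S\psi)(u)=\mathbb E_e\psi(u+e)$. The operator $\mathcal S$ scales a character of weight $j$ by a factor of magnitude at most $\lambda^j$. It does not increase the supremum norm, and it is multiplicative on functions of disjoint sets of blocks.

Group the Fourier terms of $\psi=\prod_w\psi_w$ by the first $w$ for which their weight on $I_1\cup\dots\cup I_w$ reaches $h/4$. This gives
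$$\psi=\psi^{\rm low}+\sum_w\Psi_w\prod_{w'>w}\psi_{w'}.$$
Here $\psi^{\rm low}$ consists of the terms of weight less than $h/4$, so $\mathbb E(\mathcal S\psi^{\rm low})(u)=\mathbb E_{\rm unif}\psi$. Each $\Psi_w$ is a part of the Fourier expansion of $\psi_1\cdots\psi_w$, with weights in $[h/4,3h/8]$. In particular, $\|\Psi_w\|_2\le1$.

The characters in $(\mathcal S\Psi_w)^2$ have weight at most $h$, so its expectation at $u$ equals its uniform expectation. The contribution of the $w$th summand thus has magnitude at most
$$\mathbb E|(\mathcal S\Psi_w)(u)|\le\|\mathcal S\Psi_w\|_2\le\lambda^{h/4}.$$
The total error is at most $B2^{-bh/2000}$. For large $B$, this is at most $2^{-c_0bB}$ with $c_0=1/(4000\ell)$. ∎

### 2.3 Proof of Theorem 2.1

Let $a$ be the least multiple of $140$ with $a^{k-1}\ge80k\log n$, and put $b=a^k$. Choose $r=\lfloor n/a\rfloor$ disjoint groups of $a$ vertices. Each choice of $k$ groups defines a *block*: the $b$ entries with one vertex in each group, in lexicographic order. There are $B_0=\binom rk$ blocks. They share no entries, and $bB_0=(1-o(1))N$.

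Let $B$ be the largest admissible integer at most $B_0/100$. Then $B\ge B_0/(100\ell)$.

**Definition 2.7 (Planted distribution $\widetilde P_n$).**

1. Form $\lfloor B_0/B\rfloor$ disjoint *batches* of $B$ blocks each.
2. Fill each batch with an independent sample of $\mathcal C$, and all other entries with independent uniform bits.
3. Relabel the vertices uniformly at random.

**Lemma 2.8.** The bias of $\widetilde P_n$ is at most $2^{-c_0N/(101\ell)}$.

*Proof.* Fix the relabeling. A nontrivial parity factors over the independent batches and the remaining entries. If it involves a remaining entry, its mean is zero. Otherwise, Proposition 2.6(c), with singleton sets $I_w$, bounds the mean of some factor by $2^{-c_0bB}$ in magnitude. Finally, $bB\ge N/(101\ell)$. ∎

**Lemma 2.9.** A deterministic algorithm running in time $2^{O(b)}$ accepts a sample of $Q_n$ with probability $2^{-\Omega(n)}$, and accepts every tensor within distance $0.02N$ of the support of $\widetilde P_n$.

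*Proof.* A *frame* is a sequence of $ka$ distinct vertices, divided into $k$ lists of length $a$. Its *pattern* is the $b$-bit word formed by the entries with one vertex in each list. Put $\tau=\lfloor n/(2000k^2\ell a^2)\rfloor$. The algorithm repeats the following steps $\tau$ times, and accepts if it never rejects.

1. For each frame $\mathbf v$ on the remaining vertices, let $L_{\mathbf v}$ be the set of patterns of all frames on the remaining vertices that are disjoint from $\mathbf v$.
2. Find a frame $\mathbf v$ whose pattern belongs to $\operatorname{Pred}(L_{\mathbf v})$, and delete its vertices. If there is none, reject.

Since $n^{2ka}\le2^{0.025b}$, the running time is $2^{O(b)}$.

**Null case.** Fix disjoint frames $\mathbf v_1,\dots,\mathbf v_\tau$. Condition on the tensor induced on the vertices outside $\mathbf v_1,\dots,\mathbf v_j$. This determines the list used for $\mathbf v_j$ and the outcomes of all later checks. The pattern of $\mathbf v_j$ is still uniform, so by Proposition 2.6(a) it passes with probability at most $n^{ka}2^{-0.05b}$. Multiplying these bounds and summing over all sequences of frames bounds the acceptance probability by
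$$(n^{2ka}2^{-0.05b})^\tau\le2^{-0.025b\tau}=2^{-\Omega(n)}.$$

**Planted case.** The batches cover at least $0.98N$ entries, so in some batch at most a $0.02/0.98$ fraction of the entries is flipped. By Markov's inequality, at least $0.3B$ blocks of this batch remain close to their original values. Call them *good*.

A vertex meets at most $kB_0/r$ blocks. Deleting at most $\tau ka$ vertices therefore affects at most $B_0/(1000\ell)\le B/10$ blocks. In every round, some good block is thus intact, and at least $B/5$ good blocks remain intact after its vertices are deleted too. By Proposition 2.6(b), its frame passes the check. The algorithm never rejects. ∎

*Proof of Theorem 2.1.* By Lemmas 2.5 and 2.8, there is an invariant $\delta N$-wise uniform $P_n$ within total variation distance $2^{-\Omega(N)}$ of $\widetilde P_n$, with $\delta$ absolute. Definition 2.7 gives the sampler. Lemma 2.9 gives the distinguisher, since $b=O((\log n)^{k/(k-1)})$. ∎

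## 3 Low-Degree Conjecture vs Signed Star Counts

In this section we prove Theorem 1.3. Entries now take values in $\{\pm1\}$, and implicit constants may depend on $k$ and $\varepsilon$.

**Theorem 3.1.** There are absolute constants $C,\varepsilon_0>0$ such that, for every $k\ge2$ and $0<\varepsilon\le\varepsilon_0$, some $\delta>0$ and some $S_n$-invariant $P_n$ have the following properties.

- **Linear-degree indistinguishability:** $\mathsf{Adv}_{\le\delta N}(P_n,Q_n)=0$.
- **Detection after noise:** a deterministic algorithm running in time $n^{O((\log n)^{C\varepsilon})}$ accepts a sample of $T_\varepsilon P_n$ with probability $1-o(1)$, and a sample of $Q_n$ with probability $o(1)$.

**Constants.** Let $\eta=10^{-6}$. Choose a multiple $\mu\ge2/\eta$ of $140$, put $M=2^\mu$, and choose a rational $\theta>0$ with
$$2(1-\eta)\ln M\le\theta^2\le(2-\eta)\ln M.$$
Take $\mu$ large enough that the maximum of $M$ independent standard Gaussians exceeds $\theta$ with probability at least $1-\eta/8$.

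By continuity, there is $\beta\in(0,1/4)$ such that the following holds for every $\rho\ge1-2\beta$.

> $(\ast)$ Let $(\xi_\alpha,\xi'_\alpha)_{\alpha\le M}$ be independent pairs of $\rho$-correlated standard Gaussians. With probability at least $1-\eta/4$, the maxima of $\xi$ and $\xi'$ occur at the same index and both exceed $\theta$.

All these constants are absolute. Set $\varepsilon_0=\beta/8$, $C=2/\beta$ and $t=\lfloor\beta/\varepsilon\rfloor-2$. Then $1/(t-1)\le C\varepsilon$.

Let $a$ be the least positive integer with $\binom at\ge mM$, where $m=\lceil50k(a+4)\log n\rceil$. Put $b=\mu m$. Then
$$a=O((\log n)^{1/(t-1)}),\qquad b=O(a\log n).$$
Fix distinct $t$-subsets $S_{i,\alpha}\subseteq[a]$ for $(i,\alpha)\in[m]\times[M]$.

**Definition 3.2 (Probes and patterns).** A *root* is a set of $k-1$ vertices. For a root $\pi$ and a vertex $x\notin\pi$, write $A_{\pi,x}=A_{\pi\cup\{x\}}$. A *probe* $(\sigma,\kappa,\pi)$ is a sequence of pairwise disjoint roots $\sigma_1,\dots,\sigma_a,\kappa,\pi$. For a vertex set $Z$ disjoint from these roots, define
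$$K_{i,\alpha}(x)=\prod_{j\in S_{i,\alpha}}A_{\sigma_j,x},\qquad \phi^Z_{i,\alpha}=\frac1{\sqrt{|Z|}}\sum_{x\in Z}A_{\kappa,x}A_{\pi,x}K_{i,\alpha}(x).$$
The *$Z$-pattern* of the probe is $(\arg\max_\alpha\phi^Z_{i,\alpha})_{i\le m}$, with ties broken by the least index. We regard it as a word of $\mathbb F_2^b$ by writing each coordinate with $\mu$ bits. Coordinate $i$ is *high* if $\max_\alpha\phi^Z_{i,\alpha}\ge\theta$. We write $Z_*$ for the set of all vertices outside the probe under discussion.

**Layout.** Let $R$ consist of the first $\lfloor\beta n\rfloor$ vertices, and let $X=[n]\setminus R$. The *row* of a root $\pi\subseteq R$ is $(A_{\pi,x})_{x\in X}$. Rows of distinct roots share no entries. Let $G$ be the largest power of two with
$$Gm\le\frac{\eta|X|}{9^t\theta^2}.\tag{1}$$
Since $a+G=o(n)$, we can fix disjoint roots $\sigma_1,\dots,\sigma_a,\kappa_1,\dots,\kappa_G$ in the first half of $R$. Let $\Gamma$ denote the contents of their rows.

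The second half of $R$ contains $W_0=\Theta(n^{k-1})$ roots. Let $B$ be the largest admissible integer at most $GW_0$. The associated $h$ is a power of two with $h/G\to\infty$. Hence $W=B/G$ is an integer and $G\le h/8$. Also $bB=\Theta(N)$.

Fix distinct roots $\pi_1,\dots,\pi_W$ in the second half of $R$, and call their rows the *payload rows*. Index the blocks of $c\sim\mathcal C$ by $(g,w)\in[G]\times[W]$. We will store $c_{g,w}$, approximately, in the pattern of $(\sigma,\kappa_g,\pi_w)$.

For $Y\in\{\pm1\}^X$, let $\Phi_\Gamma(Y)\in(\mathbb F_2^b)^G$ list the $X$-patterns of the probes $(\sigma,\kappa_g,\pi)$, $g\le G$, when the row of $\pi$ is $Y$. For each $\Gamma$, fix a coupling of a uniform $z\in(\mathbb F_2^b)^G$ and a uniform $Y$ that minimizes
$$\Delta(\Gamma)=\frac1{Gb}\,\mathbb E\operatorname{dist}(z,\Phi_\Gamma(Y)),$$
where $\operatorname{dist}$ counts differing bits.

**Definition 3.3 (Planted distribution $\widetilde P_n$).**

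1. Draw all entries outside the payload rows independently and uniformly. This determines $\Gamma$.
2. Independently draw $c\sim\mathcal C$.
3. Independently for each $w$, draw the row $Y_w$ of $\pi_w$ from the coupling, conditioned on $z=(c_{g,w})_{g\le G}$.
4. Relabel the vertices uniformly at random.

Our algorithm searches over all probes, so we analyze it before relabeling. Since $2G\le h$, Proposition 2.6(c) gives the following property.

> $(\ast\ast)$ Given the entries outside the payload rows, the pairs $((c_{g,w})_g,Y_w)$ are pairwise independent over $w$, and each has the law of the coupling. In particular, each $Y_w$ is uniform.

### 3.1 Efficient Distinguishing Algorithm

We first show that patterns survive noise, and then that they can store the codeword.

Fix $(g,w)$ and consider the probe $(\sigma,\kappa_g,\pi_w)$. Let $\phi$ denote its counts on $X$ before noise, and $\phi'$ its counts on $Z_*$ after noise. Call coordinate $i$ *safe* if, for some $\alpha$, both $\phi_{i,\alpha}$ and $\phi'_{i,\alpha}$ are at least $\theta$, and
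$$\phi_{i,\alpha}>\phi_{i,\alpha'},\qquad\phi'_{i,\alpha}>\phi'_{i,\alpha'}+2|Z_*|^{-1/2}\qquad\text{for all }\alpha'\ne\alpha.$$
The second inequality ensures that removing one vertex from $Z_*$ does not change the maximizer. Call $(g,w)$ *stable* if at most $\eta m/2$ coordinates are unsafe.

**Lemma 3.4.** Each $(g,w)$ is stable with probability $1-o(1)$, uniformly in $(g,w)$.

*Proof.* The probe reads only one payload row. By $(\ast\ast)$, all the entries that it reads are independent and uniform. Noise multiplies each entry by an independent sign of mean $1-\varepsilon$.

For $i\ne i'$, consider the $4M$ counts $\phi,\phi'$ belonging to these two coordinates. They form a sum over $x$ of independent centered vectors with entries $O(n^{-1/2})$. Each count has variance $1$. Counts with different indices are uncorrelated because the sets $S_{i,\alpha}$ are distinct, while
$$\mathbb E\,\phi_{i,\alpha}\phi'_{i,\alpha}\longrightarrow\sqrt{1-\beta}\,(1-\varepsilon)^{t+2}\ge1-2\beta.$$

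Apply the central limit theorem in the fixed dimension $4M$. The margin $2|Z_*|^{-1/2}$ tends to zero, and the limiting events have boundaries of Gaussian measure zero. By $(\ast)$, there is $p\le\eta/4$ such that each coordinate is unsafe with probability $p+o(1)$, and any two are both unsafe with probability $p^2+o(1)$. These estimates are uniform because the theorem applies along every sequence of indices. Since $m\to\infty$, Chebyshev's inequality completes the proof. ∎

**Fact 3.5 (Bonami's inequality; see [O'D14]).** A degree-$t$ polynomial $f$ of independent uniform signs satisfies $\mathbb Ef^4\le9^t(\mathbb Ef^2)^2$.

**Fact 3.6 (Marton's inequality [Mar86]).** A distribution on $\{0,1\}^d$ with entropy at least $(1-\zeta)d$ can be coupled to the uniform distribution with expected Hamming distance at most $d\sqrt{\zeta\ln2/2}$.

Call $\sigma$ *regular on $Z$* if $\big|\sum_{x\in Z}\prod_{j\in S}A_{\sigma_j,x}\big|\le n^{2/3}$ for every nonempty $S\subseteq[a]$. For uniform entries, Hoeffding's inequality shows that regularity fails with probability at most $2^{a+1}e^{-n^{1/3}/2}$.

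For a set $U$ of at most $m$ pairs $(i,\alpha)$, write $K_U=\sum_{(i,\alpha)\in U}K_{i,\alpha}$. Suppose $\sigma$ is regular on $Z$ and $|Z|\ge n/2$. Expanding into monomials shows that the averages of $K_U^2$ and $K_U^4$ over $Z$ differ from their expectations under uniform signs by $O(m^4n^{-1/3})$. With Fact 3.5, this gives
$$\frac1{|Z|}\sum_{x\in Z}K_U(x)^2\le|U|+o(1),\qquad\frac1{|Z|}\sum_{x\in Z}K_U(x)^4\le2\cdot9^tm^2.\tag{2}$$

**Lemma 3.7.** With probability $1-o(1)$ over $\Gamma$, we have $\Delta(\Gamma)\le0.002$.

*Proof.* We show that $\Phi_\Gamma(Y)$ has almost full entropy for uniform $Y$. Let $\mathcal T$ be the event that at least $(1-\eta)Gm$ of its $Gm$ coordinates are high. By Lemma 3.4 and Markov's inequality over $g$, this event has probability $1-o(1)$ over $(\Gamma,Y)$. Hence $\Pr_Y[\mathcal T]=1-o(1)$ for all but an $o(1)$ fraction of $\Gamma$.

Fix rows of $\sigma$ that are regular on $X$. Fix also $u\in[M]^{G\times m}$ and $J\subseteq[G]\times[m]$ with $|J|\ge(1-\eta)Gm$. Put $U_g=\{(i,u_{g,i}):(g,i)\in J\}$ and
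$$v_x=\frac1{\sqrt{|X|}}\sum_gA_{\kappa_g,x}K_{U_g}(x),\qquad p_{u,J}=\Pr_Y\big[\langle v,Y\rangle\ge\theta|J|\big].$$
If $\Phi_\Gamma(Y)=u$ and the coordinates in $J$ are high, then $\langle v,Y\rangle\ge\theta|J|$. The exponential Markov inequality gives
$$p_{u,J}\le e^{-\theta^2|J|}\prod_{x\in X}\cosh(\theta v_x).$$

We square this bound and average over the rows of the $\kappa_g$. The $v_x$ are independent sums of random signs, with variances $\omega_x=|X|^{-1}\sum_gK_{U_g}(x)^2$. Therefore
$$\mathbb E\cosh^2(\theta v_x)=\frac{1+\mathbb E\cosh(2\theta v_x)}2\le\frac{1+e^{2\theta^2\omega_x}}2\le\exp\Big(\theta^2\omega_x+\frac{\theta^4\omega_x^2}2\Big).$$
By (2), Cauchy–Schwarz and (1),
$$\sum_x\omega_x\le|J|+o(G),\qquad\sum_x\omega_x^2\le\frac{2\cdot9^t(Gm)^2}{|X|}\le\frac{2\eta Gm}{\theta^2}.$$
It follows that
$$\mathbb E\,p_{u,J}^2\le e^{-(1-3\eta)\theta^2Gm}\le2^{-2(1-4\eta)Gb}.$$

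There are $2^{Gb}$ choices of $u$ and at most $2^{Gm}$ choices of $J$. A union bound over $J$, Cauchy–Schwarz, and $\mu\ge2/\eta$ give
$$\mathbb E\sum_u\Pr_Y[\Phi_\Gamma(Y)=u,\ \mathcal T]^2\le2^{Gb}\,4^{Gm}\,2^{-2(1-4\eta)Gb}\le2^{-(1-9\eta)Gb}.$$
With probability $1-o(1)$ over $\Gamma$, the sum is thus at most $2^{-(1-10\eta)Gb}$. Shannon entropy is at least collision entropy, so with probability $1-o(1)$,
$$H(\Phi_\Gamma(Y))\ge\Pr_Y[\mathcal T]\Big((1-10\eta)Gb+2\log\Pr_Y[\mathcal T]\Big)\ge(1-11\eta)Gb.$$

Fact 3.6 now couples $\Phi_\Gamma(Y)$ to a uniform word with expected relative distance at most $\sqrt{11\eta\ln2/2}<0.002$. Sampling $Y$ conditionally on $\Phi_\Gamma(Y)$ extends this to a coupling of the required kind. ∎

**Lemma 3.8.** A deterministic algorithm running in time $n^{O(a)}$ distinguishes $T_\varepsilon\widetilde P_n$ from $Q_n$ with probability $1-o(1)$.

*Proof.* For every probe $(\sigma,\kappa,\pi)$ and every vertex $v\in\pi$, the algorithm does the following.

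1. Consider all probes $(\sigma,\kappa',\pi')$ that avoid $v$. For each, compute its pattern on the set of vertices outside that probe other than $v$. Let $L$ be the set of these patterns.
2. Accept if the $Z_*$-pattern of $(\sigma,\kappa,\pi)$ lies in $\operatorname{Pred}(L)$ and has at least $(1-\eta)m$ high coordinates.

It rejects if no choice leads to acceptance. There are at most $n^{k(a+2)}$ choices, and $|L|\le n^{2k}$. The running time is $n^{O(a)}2^{O(b)}=n^{O(a)}$.

**Null case.** By a union bound, with probability $1-o(1)$ every probe has $\sigma$ regular on its set $Z_*$. Fix a probe and $v\in\pi$, and condition on all entries that avoid $v$. This determines $L$, the entries $A_{\sigma_j,x}$ and $A_{\kappa,x}$ for $x\in Z_*$, and hence regularity. The entries $A_{\pi,x}$ remain independent and uniform.

Suppose $\sigma$ is regular. For $u\in[M]^m$ and $J\subseteq[m]$ with $|J|\ge(1-\eta)m$, Hoeffding's inequality and (2) give
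$$\Pr\Big[\sum_{i\in J}\phi^{Z_*}_{i,u_i}\ge\theta|J|\Big]\le\exp\Big(-\frac{\theta^2|J|^2}{2(|J|+1)}\Big)\le2^{-(1-3\eta)b}.$$
There are at most $2^m\le2^{\eta b}$ sets $J$. The probability that the pattern equals $u$ and has enough high coordinates is therefore at most $2^{-0.99b}$. By Proposition 2.6(a), the total acceptance probability is at most
$$o(1)+n^{k(a+2)}\cdot n^{2k}2^{0.95b}\cdot2^{-0.99b}.$$
This is $o(1)$ because $b\ge50k(a+4)\log n$.

**Planted case.** By Lemma 3.7, property $(\ast\ast)$ and Chebyshev's inequality, with probability $1-o(1)$ we have
$$\sum_w\operatorname{dist}\big((c_{g,w})_g,\Phi_\Gamma(Y_w)\big)\le0.01bB.$$
In that case, for at least half of the pairs $(g,w)$, the $X$-pattern before noise is within distance $0.02b$ of $c_{g,w}$. By Lemma 3.4 and Markov's inequality, with probability $1-o(1)$ at least $0.4B$ of these pairs are also stable. Call them *good*.

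Choose a good pair $(g,w)$ and a vertex $v\in\pi_w$, and consider the iteration for $(\sigma,\kappa_g,\pi_w)$ and $v$. Only $O(Gn^{k-2})=o(B)$ of the planted probes contain $v$. For every good pair whose probe avoids $v$, the pattern placed in $L$ agrees with the $X$-pattern before noise on all safe coordinates. It is thus within distance $(0.02+\eta)b$ of the corresponding block of $c$.

The hypothesis of Proposition 2.6(b) therefore holds. The observed pattern of the chosen probe is likewise close to $c_{g,w}$, so it belongs to $\operatorname{Pred}(L)$. Its safe coordinates are high, and the algorithm accepts. ∎

### 3.2 Low-Degree Indistinguishability

A single entry of a payload row may depend on all the blocks stored in that row, so bounded independence of the blocks does not pass directly to the entries. We use the product estimate in Proposition 2.6(c) instead.

**Lemma 3.9.** The bias of $\widetilde P_n$ is at most $2^{-c_0bB}=2^{-\Omega(N)}$.

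*Proof.* Fix the relabeling and a nonempty set $S$ of entries. Let $S_w$ be its part in the $w$th payload row, and let $S_0$ be the rest. Condition on the entries outside the payload rows, and define, using the coupling for $\Gamma$,
$$\psi_w(z)=\mathbb E[\chi_{S_w}(Y)\mid z].$$
This is a $[-1,1]$-valued function of $G\le h/8$ blocks. Both marginals of the coupling are uniform, so its uniform mean is $\mathbf 1[S_w=\emptyset]$.

The payload rows are independent given $c$. The conditional mean of $\chi_S$ is therefore
$$\chi_{S_0}\cdot\mathbb E_{c\sim\mathcal C}\prod_w\psi_w\big((c_{g,w})_g\big).$$
By Proposition 2.6(c), this is within $2^{-c_0bB}$ of $\chi_{S_0}\prod_w\mathbf 1[S_w=\emptyset]$. The latter averages to zero over the conditioned entries, because they are uniform and $S\ne\emptyset$. ∎

### 3.3 Finishing the Proof

*Proof of Theorem 3.1.* By Lemmas 2.5 and 3.9, for some $\delta>0$ there is an $S_n$-invariant, $\delta N$-wise uniform $P_n$ within total variation distance $2^{-\Omega(N)}$ of $\widetilde P_n$. Noise does not increase this distance, so the algorithm of Lemma 3.8 also distinguishes $T_\varepsilon P_n$ from $Q_n$. Its running time is $n^{O(a)}$, and $a=O((\log n)^{1/(t-1)})=O((\log n)^{C\varepsilon})$. ∎

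## References

- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- [AGM03] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
- [BCL+19] B. Barak, C.-N. Chou, Z. Lei, T. Schramm, Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. NeurIPS 2019.
- [BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
- [CS03] D. Coppersmith, M. Sudan. Reconstructing curves in three (and higher) dimensional space from noisy data. STOC 2003.
- [DKSS13] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Computing*, 2013.
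- [FK18] M. A. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. FOCS 2018.
- [GS96] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- [GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Information Theory*, 1999.
- [HKK+26] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
- [HLV18] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Computing*, 2018.
- [Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
- [HW21] J. Holmgren, A. S. Wein. Counterexamples to the low-degree conjecture. ITCS 2021.
- [Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
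- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Information Theory*, 1986.
- [NW15] Z. Nie, A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combinatorial Theory A*, 2015.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [SAK+01] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Information Theory*, 2001.
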